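# Nonparametric comparison of regression curves — how accurate can the level be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a test for the equality of two regression curves on $[0,1]$ can keep its nominal level if it is to have the local power of the Kolmogorov–Smirnov test based on a marked empirical process. The covariates are random, with densities bounded above and below. The common curve and the ratio of the design densities have Hölder smoothness $\beta,\gamma>1/4$, and the responses have bounded conditional moments of order $q>2$. The error distributions are otherwise arbitrary. With $N$ observations, the smallest attainable worst-case level error is of order
$$N^{1-2\beta-2\gamma}+N^{2-q},$$
up to a factor which diverges arbitrarily slowly. For the one-sided test it is the square root of this quantity. If the design densities are equal and the responses have a known bound, the error can be made zero for every sample size, without any smoothness.

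The tests use an auxiliary randomization whose influence on the decision vanishes asymptotically. They are derived from an exact version of Donsker's theorem. A transformation which does not involve the unknown distributions turns independent centered marks with a known bound into an exact Brownian motion. Under the usual conditions this Brownian motion agrees asymptotically with the standardized, time-changed partial sum process.

AMS Classification: Primary 62G10, Secondary 62C20, 60F17

Keywords and Phrases: comparison of regression curves, marked empirical process, level accuracy, similar test, Behrens–Fisher problem, invariance principle

## 1 Introduction

Whether two groups share a regression curve is the basic question of the analysis of covariance. Consider two independent samples of i.i.d. pairs
$$Y_{ij}=f_i(X_{ij})+e_{ij},\qquad E[e_{ij}\mid X_{ij}]=0,\qquad j=1,\dots,n_i;\quad i=1,2, \tag{1.1}$$
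where $X_{ij}$ has an unknown density $r_i$ on $[0,1]$. The distribution of the error may depend on the group and on the covariate. We put $N=n_1+n_2$, assume $n_i/N\to\kappa_i\in(0,1)$, and wish to test
$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2 . \tag{1.2}$$

Two requirements have guided the work on this problem. A test should detect alternatives at distance $N^{-1/2}$ from the hypothesis, and its actual level should be close to the nominal one. For common design points and identically distributed errors within each group, Hall and Hart (1990) constructed a bootstrap test with the first property and a level error of order $N^{-2}$. Delgado (1993) used partial sums of the paired differences. Kulasekera (1995) admitted different designs, but observed serious distortions of the level.

Dette and Neumeyer (2000) traced part of these distortions to an incorrect limit distribution. They introduced a marked empirical process which handles different designs together with heteroscedasticity, and calibrated its supremum by the wild bootstrap. Further tests were proposed by Pardo-Fernández, Van Keilegom and González-Manteiga (2007), by Srihera and Stute (2010), and recently in arXiv:2612.25940. To our knowledge, no optimal rate for the level error is available in the general model (1.1), nor is it known what limits the accuracy.

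In this paper we answer these questions. For a class $\mathcal P_0$ of models satisfying $H_0$ and a possibly randomized test $\phi_N$ of nominal level $\alpha\in(0,1)$, define the level error
$$\operatorname{err}(\phi_N)=\sup_{P\in\mathcal P_0}|E_P\phi_N-\alpha| . \tag{1.3}$$
A test which ignores the data has error zero. We therefore minimize (1.3) over all tests with the same limiting local power as the Kolmogorov–Smirnov test of Dette and Neumeyer (2000). There are three main findings.

1. If $r_1=r_2$ and the responses have a known bound, the minimum is zero. The resulting test rejects with probability exactly $\alpha$ for every $N$, every measurable curve and every form of heteroscedasticity.
2. Suppose that the design densities are bounded above and below, that the curve and $r_1/r_2$ have smoothness $\beta$ and $\gamma$ with $\beta+\gamma>1/2$, and that conditional moments of order $q>2$ are bounded. Then the error $N^{1-2\beta-2\gamma}+N^{2-q}$ is attainable up to an arbitrarily slowly diverging factor.
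3. For $\beta,\gamma>1/4$ no test with this power attains a smaller order.

For twice continuously differentiable curves and densities the optimal order is thus $N^{-2}$ with four moments, and $N^{-7}$ with nine or more. Skewness, discreteness and unknown variance functions do not limit the accuracy. The only obstacles are the tails of the errors and the difference between the designs.

Section 2 contains the exact invariance principle on which the tests are based. It is applied to the comparison of curves in Section 3. Section 4 gives the lower bound and discusses related tests. All proofs are collected in Section 5.

## 2 An exact invariance principle

Let $\varphi$ be the standard normal density and $D=d/dz$. For $x\in\mathbb R^n$ let $\nu_x$ be the signed measure with density
$$(1-x_1D)(1-x_2D)\cdots(1-x_nD)\,\varphi . \tag{2.1}$$
It has total mass one and is affine in each $x_k$. Its expectation is therefore exactly $\mathcal N(0,1)$ when the $x_k$ are independent and centered. On the other hand, for small $x_k$ with $\sum x_k^2<1$ it is close to $\mathcal N(\sum x_k,\,1-\sum x_k^2)$. If we could draw from $\nu_x$ with $\sum x_k^2$ slightly below one, we would obtain an exactly normal variable close to $\sum x_k$.

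To make this possible, fix an integer $J\ge3$ and divide $\mathbb R$ into intervals $I_1,\dots,I_J$ of standard normal probability $1/J$. For $x\in[-J^{-4},J^{-4}]^n$ put
$$S_k=x_1+\dots+x_k,\qquad V_k=x_1^2+\dots+x_k^2 .$$
Let $T$ be the first $k$ with $V_k>1-2/J$, and $T=n$ if there is none. Define
$$p_x(j)=J^{-2}+(1-J^{-1})\,\nu_{(x_1,\dots,x_T)}(I_j),\qquad j=1,\dots,J. \tag{2.2}$$

**Proposition 2.1.**

*(a) For every $x\in[-J^{-4},J^{-4}]^n$, $p_x$ is a probability vector. Its total variation distance from the vector $(\mathcal N(S_T,1-V_T)(I_j))_{j\le J}$ is at most $2/J$.*

*(b) Draw $j$ from $p_x$, and then draw $Z(x)$ from the standard normal distribution conditioned on $I_j$. If $x$ is a martingale difference sequence, then $Z(x)$ is exactly standard normal.*

We now pass to processes. Fix an integer $L\ge2$ and put
$$J=L^5,\qquad \delta=J^{-4}L^{-1}.$$
Let $\xi_1,\dots,\xi_M$ be real marks, where $M$ is a multiple of $L$. Divide the indices into $L$ consecutive groups $\Gamma_1,\dots,\Gamma_L$ of equal size, and put $\bar\xi_m=\xi_mI\{|\xi_m|\le\delta\}$. A random function $W\in C[0,1]$ is constructed in three steps, using independent auxiliary randomness in each.

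*Step 1.* Draw independent Bernoulli variables $U_m$ with mean $1/L$. The marks with $U_m=1$ are used to estimate variances:
$$v_l=\frac{1}{1-2/J}\Big\{L^{-2}+(L-1)\sum_{m\in\Gamma_l}U_m\bar\xi_m^2\Big\},\qquad v=v_1+\dots+v_L . \tag{2.3}$$

*Step 2.* For $m\in\Gamma_l$ put $x_m=(1-U_m)\bar\xi_m/\sqrt{v_l}$, so that $|x_m|\le J^{-4}$. Draw $Z_l=Z((x_m)_{m\in\Gamma_l})$, independently for each group.

*Step 3.* Let $\tau$ be the piecewise linear bijection of $[0,1]$ with $\tau(l/L)=(v_1+\dots+v_l)/v$. Put
$$W(\tau(l/L))=\sum_{k\le l}\sqrt{v_k/v}\;Z_k,\qquad l=0,\dots,L,$$
and join these points by independent Brownian bridges.

Throughout, $B$ denotes a standard Brownian motion. A Borel set $\mathcal A\subset C[0,1]$ is called symmetric if $\mathcal A=-\mathcal A$. We also need the quantities
$$b=\sum_{m=1}^M|E\bar\xi_m|,\qquad D_l=\sum_{m\in\Gamma_l}(1-LU_m)\bar\xi_m^2,\qquad p=\sum_{l=1}^LP(D_l>L^{-2}). \tag{2.4}$$

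**Theorem 2.2.** *Let the marks be independent.*

*(a) If $E\xi_m=0$ and $|\xi_m|\le\delta$ for all $m$, then $W$ is exactly a standard Brownian motion.*

*(b) There is a constant $C_L$, depending only on $L$, such that*
$$|P(W\in\mathcal A)-P(B\in\mathcal A)|\le C_L(b+p)$$
*for all Borel sets $\mathcal A$. For symmetric sets, $b$ can be replaced by $b^2$.*

*(c) Consider a triangular array of marks with $L\to\infty$, and put $S(t)=\sum_{m\le Mt}\xi_m$. Assume that*

- *(i) $S$ converges weakly to a process with continuous paths;*
- *(ii) $\sum_{m\le Mt}\xi_m^2\to H(t)$ in probability for each $t$, where $H$ is continuous and $H(1)>0$;*
- *(iii) $P(\max_m|\xi_m|>\delta)\to0$ and $\max_l\sum_{m\in\Gamma_l}|E\bar\xi_m|=O(1/L)$.*

*Then $\tau\to H/H(1)$ uniformly in probability, and*
$$\sup_{t\in[0,1]}\big|\sqrt{H(1)}\,W(\tau(t))-S(t)\big|=o_p(1).$$

Marks with any known bound can be rescaled to satisfy (a). Condition (iii) allows a drift, so that (c) covers local alternatives.

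**Remark 2.3.** Skorokhod embeddings and strong approximations also construct a Brownian motion close to a partial sum process. They use the distributions of the summands, whereas $W$ is computed from the observed values alone.

Several ingredients of the construction are known. The Fourier transform of (2.1) contains the product $\prod(1+itx_k)$, which Salem and Zygmund (1947) and McLeish (1974) used to prove central limit theorems. The replication of a Gaussian expectation by a martingale is due to Shafer and Vovk (2001), and martingales of this kind underlie the tests for bounded means of Waudby-Smith and Ramdas (2024). Embeddings by measure-valued martingales were studied by Eldan (2016).

## 3 A marked empirical process and the accuracy of its level

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. Let $\|g\|_\beta$ be the maximum of the supremum norms of $g,\dots,g^{(\ell)}$ and the Hölder constant of order $\beta-\ell$ of $g^{(\ell)}$. Let $\|g\|_0$ be the supremum norm.

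Fix $K\ge2$, $q\in(2,\infty]$ and $\beta,\gamma\ge0$ with $\beta+\gamma>1/2$. Our assumptions are
$$K^{-1}\le r_1,r_2\le K,\qquad \|r_1/r_2\|_\gamma\le K,\qquad \|f_2\|_\beta\le K, \tag{3.1}$$
$$E\big[|Y_{ij}|^q\mid X_{ij}\big]\le K^q , \tag{3.2}$$
where (3.2) means $|Y_{ij}|\le K$ if $q=\infty$. From now on $\mathcal P_0$ is the class of all models (1.1) which satisfy (3.1), (3.2) and $f_1=f_2$. The accuracy is governed by
$$\epsilon_N=N^{1/2-\beta-\gamma}+N^{1-q/2}, \tag{3.3}$$
where the second term is zero for $q=\infty$.

We first specify the power to be attained. A sequence of models satisfying (3.1) and (3.2) is called *local* if

- $r_1$, $r_2$ and $f_2$ do not depend on $N$;
- $f_1=f_2+\Delta/\sqrt N$ for a bounded measurable function $\Delta$;
- the conditional variances converge uniformly to functions $\sigma_1^2,\sigma_2^2$ which are bounded away from zero.

Put $r=\kappa_1r_1+\kappa_2r_2$ and $\pi=\kappa_1r_1/r$, and consider the unobservable marked empirical process
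$$R_N(t)=\frac1{\sqrt N}\sum_{i=1}^2\sum_{j=1}^{n_i}\big(I\{i=1\}-\pi(X_{ij})\big)\big(Y_{ij}-f_2(X_{ij})\big)I\{X_{ij}\le t\}. \tag{3.4}$$
Given the covariates, this is a partial sum process of independent variables which satisfy Lyapunov's condition. Under a local sequence its conditional mean and variance converge uniformly to
$$\mu(t)=\int_0^t\Delta\,\frac{\kappa_1r_1\kappa_2r_2}{r}\,dx,\qquad H(t)=\int_0^t(\sigma_1^2\kappa_2r_2+\sigma_2^2\kappa_1r_1)\frac{\kappa_1r_1\kappa_2r_2}{r^2}\,dx .$$
Hence $R_N$ converges weakly to $B\circ H+\mu$. Up to a factor 2, this is the limit of the process $\sqrt N\hat R_N^{(2)}$ recommended by Dette and Neumeyer (2000) [see their Theorem 2.2 and Remark 2.4].

Define $\lambda_\alpha$ by $P(\sup_{t\le1}|B(t)|>\lambda_\alpha)=\alpha$. We say that the tests $\phi_N$ have *Kolmogorov–Smirnov power* if, under every local sequence,
$$E\phi_N\to P\Big(\sup_{t\in[0,1]}|B(H(t))+\mu(t)|>\lambda_\alpha\sqrt{H(1)}\Big). \tag{3.5}$$
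*One-sided Kolmogorov–Smirnov power* is defined in the same way, without the absolute values.

We now construct observable marks. Fix integers $L\ge2$ and $d\ge0$ with $\beta,\gamma\le d+1$. Draw independent Poisson variables $n_i'$ with means $(1-1/L)n_i$, and retain the first $\min(n_i',n_i)$ observations of sample $i$. Divide $[0,1]$ into $M=L\lceil N/L^2\rceil$ cells of equal length.

Suppose that cell $m$ contains $N_m$ retained observations. Let $Y\in\mathbb R^{N_m}$ be their responses, and let $A\in\{0,1\}^{N_m}$ indicate membership of the first sample. Let $\Pi_m$ be the orthogonal projection which maps a vector to its residuals from the least squares fit of a polynomial of degree $d$ in the pooled covariates of the cell. Put
$$\xi_m=\frac1{\sqrt N}\,A^T\Pi_mY\;I\{N_m\le L^2\}, \tag{3.6}$$
with $\xi_m=0$ for an empty cell. Thus $\xi_m$ adds up the residuals of the first sample from a pooled fit. Let $W_N$ and $\tau_N$ be obtained from these marks as in Section 2.

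**Theorem 3.1.**

*(a) If $r_1=r_2$, $f_1=f_2$ and $|Y_{ij}|\le\delta L^{-2}\sqrt N$, then $W_N$ is exactly a standard Brownian motion. Assumption (3.1) is not needed.*

*(b) For every $L$ there is a constant $C_L$ such that, for all $N$, all $P\in\mathcal P_0$ and all Borel sets $\mathcal A$,*
$$|P(W_N\in\mathcal A)-P(B\in\mathcal A)|\le C_L\,\epsilon_N .$$
*For symmetric sets the bound is $C_L\epsilon_N^2$. If $r_1=r_2$ and $q<\infty$, the first term in (3.3) can be omitted.*

*(c) Let $L=L_N\to\infty$ with $L_N\le\log N$ for large $N$. Under every local sequence, $\tau_N\to H/H(1)$ uniformly in probability and*
$$\sup_{t\in[0,1]}\big|\sqrt{H(1)}\,W_N(\tau_N(t))-R_N(t)\big|=o_p(1).$$

*(d) Let $L$ be as in (c). Under a fixed model which satisfies (3.1) and (3.2), and in which $f_1-f_2$ is continuous and not identically zero, $\sup_t|W_N(t)|\to\infty$ in probability.*

The proposed test rejects $H_0$ if
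$$\sup_{t\in[0,1]}|W_N(t)|>\lambda_\alpha . \tag{3.7}$$

**Remark 3.2.** By (c), under a local sequence the decision agrees, with probability tending to one, with that of the Kolmogorov–Smirnov test based on $R_N$. In this sense the randomization is negligible.

The randomness can also be taken from the data. Set aside $\lfloor\sqrt N\rfloor$ observations and use the fractional part of the sum of their covariates as a seed. Since $r_i\ge1/K$, its total variation distance from the uniform distribution is at most $(1-1/K)^{\lfloor\sqrt N\rfloor}$. Parts (b)–(d) are then unaffected.

**Remark 3.3.** If there are no covariates, one may attach independent uniform ones. For two samples with a known bound and equal means, $W_N(1)$ is then exactly standard normal, after the rescaling required in (a). For fixed nondegenerate distributions with equal means it differs from Welch's statistic by $o_p(1)$. This gives an exactly similar test for the nonparametric Behrens–Fisher problem with bounded observations, and the test has the local power of Welch's.

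In the paired fixed design of Delgado (1993) with bounded responses, Theorem 2.2(a) applies directly to the rescaled differences $Y_{1j}-Y_{2j}$.

## 4 A lower bound and some remarks on related tests

For a test $\phi_N$, let $G_N(\theta)$ be its rejection probability in the following model. Both designs are uniform, and the responses take the values $\pm1$ independently of the covariates. Their mean is $\theta/\sqrt N$ in the first sample and zero in the second. For fixed $\theta$ this is a local sequence, and $G_N$ is a polynomial in $\theta$.

**Theorem 4.1.** *Let $\phi_N$ be arbitrary randomized tests with $\liminf_N|G_N^{(k)}(0)|>0$ for some integer $k\ge1$.*

*(a) If $\beta,\gamma>1/4$, then $\operatorname{err}(\phi_N)\ge c\,N^{k(1/2-\beta-\gamma)}$ for some $c>0$ and all large $N$.*

*(b) If $q<\infty$, then $\operatorname{err}(\phi_N)\ge c\,N^{k(1-q/2)}$ for some $c>0$ and all large $N$. This remains true if $\mathcal P_0$ is restricted to uniform designs and $f_1=f_2=0$.*

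*Both statements also hold along subsequences.*

Together with Theorem 3.1 this yields the main result of the paper.

**Theorem 4.2.** *Let $\beta,\gamma>1/4$ and $2<q\le\infty$.*

*(a) For every sequence $a_N\to\infty$ there are tests with Kolmogorov–Smirnov power and $\operatorname{err}(\phi_N)=O(a_N\epsilon_N^2)$.*

*(b) All tests with Kolmogorov–Smirnov power satisfy $\liminf_N\operatorname{err}(\phi_N)/\epsilon_N^2>0$.*

*(c) For one-sided Kolmogorov–Smirnov power, (a) and (b) hold with $\epsilon_N$ in place of $\epsilon_N^2$.*

*(d) Restrict $\mathcal P_0$ and the local sequences to $r_1=r_2$, and assume only boundedness of $f_2$. If $q<\infty$, then (a)–(c) hold with $\epsilon_N=N^{1-q/2}$. If $q=\infty$, there are tests with Kolmogorov–Smirnov power and $\operatorname{err}(\phi_N)=0$ for every $N$.*

**Remark 4.3.** With different designs, an exact level cannot be bought by a moderate loss of power. Let $\beta,\gamma>1/4$ be arbitrarily large and suppose that $\operatorname{err}(\phi_N)=0$ for all $N$. By Theorem 4.1(a), $G_N^{(k)}(0)\to0$ for every $k\ge1$. The bound (5.9) below then gives $G_N(\theta)\to\alpha$ for every $\theta$. The tests therefore have no power against these shifts of order $N^{-1/2}$.

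**Remark 4.4.** Earlier finite sample methods give weaker guarantees. Studentized permutation tests are exact when the two distributions coincide, and only asymptotically valid when just the means agree [see Chung and Romano (2013)]. Rounding bounded responses to binary ones gives finite sample validity but inflates the variance [see Gossner and Schlag (2013)]. For a single bounded mean, Romano and Wolf (2000) combine asymptotic efficiency with a conservative level. Peterlin (2026) calibrates residual processes exactly in Gaussian linear mixed models.

For smooth functions of means, high accuracy can be obtained from Edgeworth expansions and the iterated bootstrap [see Beran (1988), and Hall and Jing (1995) for uniform bounds]. Calonico, Cattaneo and Farrell (2022) minimize a worst-case coverage error within a class of Wald-type intervals. These techniques do not transfer directly to the supremum of a partial sum process, whose distribution contains an overshoot term of order $N^{-1/2}$ [see Siegmund (1979)]. Theorem 4.2 needs no Cramér condition, and its lower bound covers all tests with the stated power.

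**Remark 4.5.** The product form of the bias of (3.6) is known from series estimation [see Donald and Newey (1994)]. The perturbations in the proof of Theorem 4.1 follow Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) for the designs, and Bahadur and Savage (1956) for the tails. In those papers a hidden bias prevents detection. Here the hidden bias is far too small to be detected, and we isolate its effect on the level by taking differences of an analytic function.

**Remark 4.6.** The results describe what is attainable in principle. The constants in Section 2 were chosen for simple proofs, and we make no claim about the power at moderate sample sizes. For $\min(\beta,\gamma)\le1/4$ and $\beta+\gamma>1/2$ the upper bound holds, but we have not proved it optimal. The lower bound refers to the class $\mathcal P_0$, which is larger than a location-scale model.

## 5 Proofs

The letters $C$ and $c$ denote positive constants which may change from line to line.

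### 5.1 Proof of Proposition 2.1

For $x\in\mathbb R^n$ write $S=\sum x_k$ and $V=\sum x_k^2$. The Fourier transform of $\nu_x$ is
$$e^{-t^2/2}\prod_k(1+itx_k)=e^{itS-(1-V)t^2/2}\prod_kg(tx_k),\qquad g(u)=(1+iu)e^{-iu-u^2/2}.$$
We have $g(0)=1$, $|g|\le1$ and $g'(u)=-iu^2e^{-iu-u^2/2}$. Consequently
$$\Big|\prod_kg(tx_k)-1\Big|\le\frac{|t|^3}3\sum_k|x_k|^3 .$$
For finite signed measures with integrable Fourier transforms, the inversion formula gives
$$|\nu(I)-\nu'(I)|\le\frac1\pi\int\frac{|\hat\nu(t)-\hat\nu'(t)|}{|t|}\,dt \tag{5.1}$$
for every interval $I$. If $\max|x_k|\le J^{-4}$ and $V\le1-1/J$, it follows that
$$|\nu_x(I)-\mathcal N(S,1-V)(I)|\le\frac{J^{-4}}{3\pi}\int t^2e^{-t^2/(2J)}dt\le\frac13J^{-5/2}. \tag{5.2}$$

Since $V_T\le1-2/J+J^{-8}$, this applies to $(x_1,\dots,x_T)$. Thus $p_x(j)\ge J^{-2}-J^{-5/2}/3>0$, and the $p_x(j)$ add up to one. The total variation distance in (a) is at most $1/J+J^{-3/2}/6\le2/J$.

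The number $\nu_{(x_1,\dots,x_k)}(I_j)$ is affine in $x_k$ and reduces to $\nu_{(x_1,\dots,x_{k-1})}(I_j)$ for $x_k=0$. Under the assumption of (b) it is therefore a bounded martingale in $k$, starting at $1/J$. Optional stopping gives
$$Ep_x(j)=J^{-2}+(1-J^{-1})J^{-1}=J^{-1}.$$
Hence $Z(x)$ is standard normal. □

### 5.2 Proof of Theorem 2.2

Let $\mathcal G$ be generated by the variables $U_m$ and $U_m\xi_m$. Given $\mathcal G$, the $v_l$ are constant and the $x_m$ are independent. Therefore $Z_1,\dots,Z_L$ are conditionally independent. If they are conditionally standard normal, Step 3 produces a Brownian motion.

Put $w_l=\sum_{m\in\Gamma_l}(1-U_m)\bar\xi_m^2$. By (2.3) and (2.4),
$$(1-2/J)v_l=L^{-2}+w_l-D_l=L^{-2}+(1-1/L)\Big(\sum_{m\in\Gamma_l}\bar\xi_m^2-D_l\Big). \tag{5.3}$$
In particular, the stopping rule can interrupt group $l$ only if $D_l>L^{-2}$.

**Part (a).** The $x_m$ are conditionally centered, so the assertion follows from Proposition 2.1(b).

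**Part (b).** Constants may depend on $L$, and so we may assume $b\le\delta$. We argue conditionally on $\mathcal G$. Fix a group $l$, write its variables as $x_1,\dots,x_n$, and let $\mu_1,\dots,\mu_n$ be their means. Then $\sum|\mu_k|\le Lb\le J^{-4}$.

Because $\nu_x$ is affine in each coordinate,
$$k\mapsto\nu_{(x_1,\dots,x_k,\mu_{k+1},\dots,\mu_n)}(I_j)$$
is a martingale. Its value at $T$ has expectation $\nu_{(\mu_1,\dots,\mu_n)}(I_j)$, and it equals $\nu_{(x_1,\dots,x_T)}(I_j)$ on $\{T=n\}$. Both vectors have entries bounded by $J^{-4}$ and a sum of squares of at most $1-2/J+2J^{-8}\le1-1/J$. By (5.2), both values lie in $[-1,2]$. With $p_l=P(D_l>L^{-2}\mid\mathcal G)$ we obtain
$$\big|E[\nu_{(x_1,\dots,x_T)}(I_j)\mid\mathcal G]-\nu_{(\mu_1,\dots,\mu_n)}(I_j)\big|\le3p_l .$$

Put $s_l=\sum\mu_k$. Expanding the product gives
$$\Big|\prod_k(1+it\mu_k)-1-its_l\Big|\le(Lb)^2t^2e^{|t|}.$$
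Hence (5.1) yields
$$\nu_{(\mu_1,\dots,\mu_n)}(I_j)=J^{-1}+s_l\int_{I_j}u\varphi(u)\,du+O(b^2).$$
The conditional density of $Z_l$ with respect to $\mathcal N(0,1)$ is therefore
$$1+s_lh(z)+O(b^2+p_l),\qquad\text{where } h(z)=(J-1)\int_{I_j}u\varphi(u)\,du\quad\text{for }z\in I_j .$$
The remainder is uniform in $z$. The function $h$ is bounded and almost everywhere odd.

Multiplying these densities, we see that $(Z_1,\dots,Z_L)$ has conditional density
$$1+\sum_{l}s_lh(z_l)+O\Big(b^2+\sum_lp_l\Big)$$
with respect to the standard normal distribution on $\mathbb R^L$.

Let $\Psi(z)=P(W\in\mathcal A\mid\mathcal G,(Z_1,\dots,Z_L)=z)$. Its standard normal integral is $P(B\in\mathcal A)$. The terms $s_lh(z_l)$ contribute $O(b)$ to the conditional probability of $\{W\in\mathcal A\}$. If $\mathcal A$ is symmetric, then $\Psi$ is even and they contribute nothing. Taking expectations proves (b).

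**Part (c).** By (iii), $\bar\xi_m=\xi_m$ for all $m$ with probability tending to one. Let $\mathcal E=\{\max_l|D_l|\le L^{-2}\}$. Chebyshev's inequality, conditionally on the marks, gives
$$P(\mathcal E^c\mid\xi)\le L^5\delta^2\sum_m\xi_m^2=o_p(1). \tag{5.4}$$
By monotonicity, the convergence in (ii) is uniform. It now follows from (5.3) that
$$\max_l|v_1+\dots+v_l-H(l/L)|=o_p(1),\qquad\max_lv_l=o_p(1),\qquad\sum_l|v_l-w_l|=o_p(1). \tag{5.5}$$
This proves the assertion on $\tau$, and shows that $v\to H(1)$ in probability.

On $\mathcal E$ no group is interrupted and $w_l\le v_l$. By Proposition 2.1(a), we can enlarge the probability space and define
$$Z_l'=\sum_{m\in\Gamma_l}x_m+\sqrt{1-w_l/v_l}\;\zeta_l$$
on $\mathcal E$, with the following properties. The $\zeta_l$ are i.i.d. standard normal and independent of the marks and the $U_m$. Outside an event of probability at most $2L/J$, the variables $Z_l$ and $Z_l'$ lie in the same interval $I_j$ for every $l$.

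We next bound the lengths of these intervals. Let $|\lambda|=\frac12\sqrt{\log J}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, conditioning on $\mathcal G$ and using (iii) gives
$$E[e^{\lambda Z_l'};\mathcal E]\le e^{\lambda^2}E\prod_{m\in\Gamma_l}(1+\lambda x_m)\le e^{\lambda^2+C|\lambda|}.$$
By Markov's inequality,
$$P\big(\mathcal E,\ \max_l|Z_l'|>\sqrt{\log J}\big)\le 2LJ^{-1/4+o(1)}\to0 .$$
For $|z|\le\sqrt{\log J}+1$ we have $\varphi(z)\ge J^{-1/2-o(1)}$. Each $I_j$ which meets $[-\sqrt{\log J},\sqrt{\log J}]$ thus has length at most $J^{-1/2+o(1)}\le L^{-2}$ for large $L$. With probability tending to one,
$$\sum_l\sqrt{v_l}\,|Z_l-Z_l'|\le\sqrt{Lv}\;L^{-2}=o_p(1).$$

It remains to compare $\sqrt{v_l}Z_l'$ with the sum of the marks in $\Gamma_l$. By Kolmogorov's inequality and (5.5), the partial sums of $\sqrt{v_l-w_l}\,\zeta_l$ are uniformly $o_p(1)$. The same holds for the partial sums of $(U_m-1/L)\xi_m$, whose total conditional variance is at most $\sum\xi_m^2/L$. Finally, $\sup|S|/L=o_p(1)$. Combining these facts,
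$$\max_l\big|\sqrt v\,W(\tau(l/L))-S(l/L)\big|=o_p(1).$$

Between the points $\tau(l/L)$, the process $W$ differs from its linear interpolation by Brownian bridges. The conditional fourth moments of their suprema add up to at most $C\sum_l(v_l/v)^2=o_p(1)$. By (i), the oscillation of $S$ over intervals of length $1/L$ is uniformly $o_p(1)$. This proves (c). □

### 5.3 Proof of Theorem 3.1

Within a cell we identify a function with the vector of its values at the covariates, and $\|\cdot\|$ is the Euclidean norm. Since $\|A\|^2\le N_m$,
$$|\xi_m|\le N^{-1/2}N_m^{1/2}\|Y\|\,I\{N_m\le L^2\}. \tag{5.6}$$

**Part (a).** By (5.6), $|\xi_m|\le\delta$. Condition on the numbers of retained observations of each sample in each cell. The cells are then independent. Within a cell, list the observations of the first sample first, so that $A$ is fixed.

Because $r_1=r_2$, the covariates in the cell are i.i.d. The coordinates of $\Pi_mf_2$ are therefore exchangeable. They add up to zero, so each has mean zero. Since $f_1=f_2$, the conditional mean of $Y$ given the covariates is $f_2$. Hence the marks are conditionally centered, and Theorem 2.2(a) applies.

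**Preliminaries for (b)–(d).** If $q=\infty$, we replace it by $2\beta+2\gamma+1$, which does not change the order of $\epsilon_N$. We extend the samples to infinite sequences and use $n_i'$ observations even if $n_i'>n_i$. This changes the procedure with probability at most $\sum_i\exp\{-n_i/(2L^2)\}$, which is negligible in all three parts.

The retained observations now form a Poisson process. The marks are independent, and $N_m$ is Poisson with mean at most $KL$. Given the pooled covariates, the coordinates of $A$ are independent with means
$$\pi_N=\frac{n_1r_1}{n_1r_1+n_2r_2}.$$
By (3.1), $\|\pi_N\|_\gamma\le C$.

The projection $\Pi_m$ annihilates polynomials of degree $d$, and the cells have length at most $L/N$. Taylor's formula therefore gives
$$|\pi_N^T\Pi_mf_2|\le\|\Pi_m\pi_N\|\,\|\Pi_mf_2\|\le CN_m(L/N)^{\beta+\gamma}, \tag{5.7}$$
with $C$ independent of $L$. The left side vanishes if $r_1=r_2$.

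By (5.6), (3.2) and Jensen's inequality, $E|\xi_m|^q\le(KL^2)^qN^{-q/2}$. Hence
$$\sum_m\big\{P(|\xi_m|>\delta)+E|\xi_m-\bar\xi_m|\big\}\le2\delta^{-q}M(KL^2)^qN^{-q/2}. \tag{5.8}$$

**Part (b).** Here constants may depend on $L$. Under $H_0$, the conditional mean of $\xi_m$ given the pooled covariates is
$$N^{-1/2}\pi_N^T\Pi_mf_2\,I\{N_m\le L^2\}.$$
Thus (5.7) and (5.8) give $b\le C\epsilon_N$, and $b\le CN^{1-q/2}$ if $r_1=r_2$. By Theorem 2.2(b), it suffices to show that $p\le CN^{2-q}$.

Put $y=N^{-(q-2)/(3q)}$. The probability that at least three marks satisfy $\xi_m^2>y$ is at most
$$\Big(\sum_mP(\xi_m^2>y)\Big)^3\le C\big(N^{1-q/2}y^{-q/2}\big)^3=CN^{2-q}.$$
Two such marks contribute at most $2\delta^2\le L^{-2}/2$ to $D_l$.

The remaining terms $(1-LU_m)\bar\xi_m^2I\{\xi_m^2\le y\}$ are independent, centered and bounded by $Ly$. Their variances add up to at most $Ly\sum_mE\xi_m^2\le Cy$. By Bernstein's inequality, their sum over $\Gamma_l$ exceeds $L^{-2}/2$ with probability at most $e^{-c/y}$. This proves (b).

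**Part (c).** From now on constants do not depend on $L$. In cell $m$ put
$$w=\Pi_mA\,I\{N_m\le L^2\},\qquad w^0=A-\pi .$$
We first show that $\sum_mE\|w-w^0\|^2=o(N)$.

Let $g$ be a bounded measurable function, and let $g_M$ be obtained by averaging $g$ over each cell. Then
$$\sum_mE\|\Pi_mg\|^2\le KN\int_0^1(g-g_M)^2dx=o(N).$$
If $N_m\le L^2$, we have
$$w-w^0=\Pi_m\pi-(I-\Pi_m)(A-\pi_N)-(I-\Pi_m)(\pi_N-\pi).$$
The first term has just been treated. The second has expected squared norm at most $d+1$ in each cell, and $M=o(N)$. The third is negligible because $\pi_N\to\pi$ uniformly. The cells with $N_m>L^2$ contribute at most $\sum_mEN_m^2/L^2\le CM$. This proves the claim.

Write $Y=f_2+e+N^{-1/2}A\Delta$, where $A\Delta$ is the coordinatewise product, and put
$$\xi_m^0=N^{-1/2}(w^0)^T(Y-f_2).$$
Then $\xi_m-\xi_m^0=\xi_m'+\xi_m''$, where
$$\xi_m'=N^{-1/2}\big\{(w-w^0)^Te+(A-\pi_N)^T\Pi_mf_2\,I\{N_m\le L^2\}\big\},$$
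$$\xi_m''=N^{-1/2}\pi_N^T\Pi_mf_2\,I\{N_m\le L^2\}+N^{-1}(w-w^0)^T(A\Delta).$$
The $\xi_m'$ are independent and centered, and the preceding bounds give $\sum_m E(\xi_m')^2\to0$. By (5.7), $L\le\log N$ and the Cauchy–Schwarz inequality, $\sum_m E|\xi_m''|\to0$. Hence the partial sums of $\xi_m-\xi_m^0$ are uniformly $o_p(1)$, and $\sum_m(\xi_m-\xi_m^0)^2=o_p(1)$.

The sum $\sum_{m\le Mt}\xi_m^0$ is $R_N(\lfloor Mt\rfloor/M)$ with $O_p(N/L)$ observations left out. These observations contribute $o_p(1)$ uniformly in $t$, by Kolmogorov's inequality conditionally on the covariates and the $n_i'$. Since $R_N$ has a continuous limit,
$$\sup_t\Big|\sum_{m\le Mt}\xi_m-R_N(t)\Big|=o_p(1).$$
In particular, condition (i) of Theorem 2.2(c) holds.

For (ii), put $\eta_m=N^{-1/2}(w^0)^Te$. Then
$$\sum_m(\xi_m^0-\eta_m)^2\le C\sum_mN_m^2/N^2=o_p(1),\qquad \sum_{m\le Mt}E\eta_m^2\to H(t).$$
With $q'=\min(q,4)$, the von Bahr–Esseen inequality gives
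$$E\Big|\sum_{m\le Mt}(\eta_m^2-E\eta_m^2)\Big|^{q'/2}\le C\sum_mE|\eta_m|^{q'}\le CML^{q'}N^{-q'/2}\to0 .$$
This proves (ii).

For (iii), note that $|w^T(A\Delta)|\le CN_m$. The function $\Delta$ therefore contributes at most $C\sum_{m\in\Gamma_l}EN_m/N\le C/L$ to $\sum_{m\in\Gamma_l}|E\xi_m|$. The contributions bounded by (5.7) and (5.8) are $o(1/L)$, because each is a power of $L$ times a negative power of $N$. Also $P(\max_m|\xi_m|>\delta)\to0$ by (5.8). Theorem 2.2(c) now gives the assertion.

**Part (d).** Put $\Delta=f_1-f_2$. By symmetry we may assume $\Delta\ge c>0$ on some interval. Consider a cell inside this interval. We have $w^TA=\|w\|^2$, and $\Delta$ varies by $o(1)$ over the cell. Since $\pi_N(1-\pi_N)\ge c$,
$$E\|w\|^2\ge c\,E\big[(N_m-d-1)I\{N_m\le L^2\}\big]\ge cL$$
for large $N$. Together with (5.7), this gives $E\xi_m\ge cL/\sqrt N$.

For every cell, $E\xi_m^2\le CL^2/N$ by (5.6). Hence $\sum_m\xi_m^2=O_p(L)$ and $v=O_p(L)$. By (5.8) and the inequality in (5.4), with probability tending to one no mark is truncated and $\mathcal E$ occurs.

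By Chebyshev's inequality, with probability tending to one all groups inside the interval satisfy
$$\sum_{m\in\Gamma_l}(1-U_m)\xi_m\ge c\sqrt N/L .$$
For these groups the Cauchy–Schwarz inequality gives $v_l\ge w_l\ge c$. With probability tending to one they also satisfy $\sum_{m\in\Gamma_l}x_m\ge N^{1/3}$, and hence, by Proposition 2.1(a), $Z_l\ge1$. There are at least $cL$ such groups, and they are consecutive. Over them $W_N$ increases by at least $cL/\sqrt v$, which tends to infinity in probability. □

### 5.4 Proof of Theorem 4.1

Let $E_0$ denote expectation for uniform designs and independent symmetric responses $\pm1$. Then
$$G_N(\theta)=E_0\Big[\phi_N\prod_{j\le n_1}(1+\theta Y_{1j}/\sqrt N)\Big].$$
By the Cauchy–Schwarz inequality,
$$|G_N(\theta)|\le e^{|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb C. \tag{5.9}$$
Choose $g_0>0$ with $|G_N^{(k)}(0)|\ge g_0$ for large $N$. Below, $\Lambda\ge2$ is a large fixed integer. The argument treats each large $N$ separately, so it also applies along subsequences.

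**Part (a).** We first construct the perturbations. Choose a smooth function $\chi\ge0$ with support in $[-1,1]$ and $\sum_{j\in\mathbb Z}\chi^2(x-j)=1$. Put
$$\vartheta(x)=2\pi\int_{-1}^x\chi\Big/\int_{-1}^1\chi,\qquad g_1=\chi\cos\vartheta,\qquad g_2=\chi\sin\vartheta .$$
Both $g_1$ and $g_2$ have integral zero. For independent random signs $\omega_{ij}$ define, periodically with period one,
$$\psi(x)=\sum_{i=1}^2\sum_{j=1}^{\Lambda N}\omega_{ij}\,g_i(\Lambda Nx-j).$$
Then $|\psi|\le2$, $\int_0^1\psi=0$, $E_\omega\psi(x)=0$ and $E_\omega\psi^2(x)=1$. Moreover, $\|\psi\|_s\le C_s(\Lambda N)^s$ for every $s\ge0$.

For complex $u,v$ with $|u|,|v|\le1$ put $a=uN^{-1/4}$ and $a'=vN^{-1/4}$. Define
$$\mathcal L_\omega=\prod_{j\le n_1}\big(1+a\psi(X_{1j})\big)\prod_{i=1}^2\prod_{j\le n_i}\big(1+a'Y_{ij}\psi(X_{ij})\big),\qquad\tilde{\mathcal L}=\prod_{j\le n_1}(1+aa'Y_{1j}),$$
and let $F_N(u,v)=E_0[\phi_NE_\omega\mathcal L_\omega]$. For small real $u,v$, the variable $\mathcal L_\omega$ is the likelihood ratio of the model with responses $\pm1$ and
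$$r_1=1+a\psi,\qquad r_2=1,\qquad f_1=f_2=a'\psi .$$
On the other hand, $E_0[\phi_N\tilde{\mathcal L}]=G_N(uv)$. We claim that
$$|F_N(u,v)-G_N(uv)|\le C\Lambda^{-1/4}\qquad(|u|,|v|\le1), \tag{5.10}$$
with $C$ independent of $N$ and $\Lambda$.

Let $\tilde\psi$ be built from an independent copy $\tilde\omega$ of the signs. Direct calculation gives
$$E_0\mathcal L_\omega\overline{\mathcal L_{\tilde\omega}}=\Big\{\int(1+a\psi)(1+\bar a\tilde\psi)(1+|a'|^2\psi\tilde\psi)\Big\}^{n_1}\Big\{1+|a'|^2\int\psi\tilde\psi\Big\}^{n_2},$$
$$E_0\mathcal L_\omega\overline{\tilde{\mathcal L}}=\Big\{1+|aa'|^2\int\psi^2\Big\}^{n_1},\qquad E_0|\tilde{\mathcal L}|^2=z^{n_1},$$
where $z=1+|aa'|^2\in[1,1+1/N]$. Put
$$\Theta=\Big|\int\psi\tilde\psi\Big|+\Big|\int\psi^2\tilde\psi\Big|+\Big|\int\psi\tilde\psi^2\Big|+\Big|\int\psi^2\tilde\psi^2-1\Big|+\Big|\int\psi^2-1\Big| .$$
The two braces with exponent $n_1$ differ from $z$ by at most $2\Theta/\sqrt N$. The brace with exponent $n_2$ differs from 1 by at most the same amount. Both inner products therefore differ from $z^{n_1}$ by at most $e\,(e^{2\sqrt N\Theta}-1)$.

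Each of the five variables inside the absolute values in $\Theta$ is centered. Each changes by at most $C/(\Lambda N)$ when one of the $4\Lambda N$ signs is changed. The bounded differences inequality thus gives $Ee^{2\sqrt{\Lambda N}\,\Theta}\le C$. By convexity of the exponential function,
$$E_0|E_\omega\mathcal L_\omega-\tilde{\mathcal L}|^2\le3e\,E\big(e^{2\sqrt N\Theta}-1\big)\le3e\,\Lambda^{-1/2}E\big(e^{2\sqrt{\Lambda N}\,\Theta}-1\big)\le C\Lambda^{-1/2}.$$
This proves (5.10).

At the origin, $\partial_u^k\partial_v^kG_N(uv)=k!\,G_N^{(k)}(0)$. By (5.10) and Cauchy's estimates, we can fix $\Lambda$ so large that
$$|\partial_u^k\partial_v^kF_N(0,0)|\ge g_0/2$$
for large $N$. By (5.9) and (5.10), the polynomials $F_N$ are uniformly bounded for $|u|,|v|\le1$. Their derivatives are therefore equicontinuous near the origin.

Now put $u_N=c_0N^{1/4-\gamma}$ and $v_N=c_0N^{1/4-\beta}$. Both tend to zero. If $c_0$ is small enough, all the above models with $0\le u\le ku_N$ and $0\le v\le kv_N$ belong to $\mathcal P_0$. On this rectangle, $|F_N-\alpha|\le\operatorname{err}(\phi_N)$.

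Take the $k$th forward difference of $F_N$ in each variable at the origin, with steps $u_N$ and $v_N$. Its absolute value is at most $4^k\operatorname{err}(\phi_N)$. It also equals $(u_Nv_N)^k$ times an average of $\partial_u^k\partial_v^kF_N$ over the rectangle. Hence, for large $N$,
$$4^k\operatorname{err}(\phi_N)\ge\frac{g_0}4(u_Nv_N)^k=c\,N^{k(1/2-\beta-\gamma)} .$$

**Part (b).** Let $Q_\theta$ give mass $(1\pm\theta/\sqrt N)/2$ to $\pm1$, and let $Q^*$ be the unit mass at $-\Lambda\sqrt N$. Define
$$Q_\theta'=Q_\theta+\frac\theta{\Lambda N}(Q^*-Q_0).$$
For $0\le\theta\le\Lambda^{1-q}N^{1-q/2}$ and large $N$, this is a probability measure with mean zero and $q$th absolute moment at most $2\le K^q$.

Take uniform designs and responses independent of the covariates, with distribution $Q_\theta'$ in the first sample and $Q_0$ in the second. Let $F_N(\theta)$ be the rejection probability, again a polynomial. In the stated range of $\theta$ we have $|F_N(\theta)-\alpha|\le\operatorname{err}(\phi_N)$.

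For complex $|\theta|\le1$, a product of at most $N$ copies of $Q_\theta$ has total variation norm at most $e^{1/2}$, as in (5.9). Expanding the product of the measures $Q_\theta'$ gives
$$|F_N(\theta)-G_N(\theta)|\le e^{1/2}\Big\{\Big(1+\frac2{\Lambda N}\Big)^{n_1}-1\Big\}\le C/\Lambda .$$
For large $\Lambda$, Cauchy's estimate yields $|F_N^{(k)}(0)|\ge g_0/2$. Taking the $k$th forward difference with step $\Lambda^{1-q}N^{1-q/2}/k$, as in part (a), we obtain $\operatorname{err}(\phi_N)\ge c\,N^{k(1-q/2)}$. □

### 5.5 Proof of Theorem 4.2

**Upper bounds.** Choose $L_N\to\infty$ so slowly that, for large $N$, $L_N\le\log N$ and the constant in Theorem 3.1(b) satisfies $C_{L_N}\le a_N$. The rejection region in (3.7) is symmetric, so the level error is $O(a_N\epsilon_N^2)$.

Since $\tau_N$ is a bijection, Theorem 3.1(c) gives
$$\sup_t|W_N(t)|=\sup_t|R_N(t)|\big/\sqrt{H(1)}+o_p(1).$$
The derivative $d\mu/dH$ is bounded, so the law of $B\circ H+\mu$ is absolutely continuous with respect to that of $B\circ H$. The limiting supremum therefore has a continuous distribution, and (3.5) follows. The one-sided test is treated in the same way, using the bound for general Borel sets.

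For (d) we apply Theorem 3.1 with $\beta=0$, $\gamma=1$ and $d=0$. If $q=\infty$, we first multiply the responses by $\min\{1,\delta L^{-2}\sqrt N/K\}$. Theorem 3.1(a) then applies for every $N$. The factor equals one for large $N$, so the limiting power is unchanged.

**Lower bounds.** Suppose that $\phi_N$ has two-sided or one-sided Kolmogorov–Smirnov power. Let $\lambda>0$ be the corresponding critical value, and let $T_\lambda$ be the first time at which $|B|$, respectively $B$, reaches $\lambda$.

In the model defining $G_N$ we have $H(t)=\kappa^2t$ and $\mu(t)=\kappa^2\theta t$, where $\kappa^2=\kappa_1\kappa_2$. By the Cameron–Martin formula,
$$G_N(\theta)\to G(\theta)=E\big[e^{\kappa\theta B(1)-\kappa^2\theta^2/2};\,T_\lambda\le1\big]$$
for real $\theta$. By (5.9) and Vitali's theorem, the derivatives at zero converge as well.

In the one-sided case, optional stopping gives
$$G'(0)=\kappa E[B(1);T_\lambda\le1]=\kappa\lambda\alpha>0 .$$
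In the two-sided case it gives
$$G''(0)=\kappa^2E[B(1)^2-1;T_\lambda\le1]=\kappa^2E[\lambda^2-T_\lambda;T_\lambda\le1]>0,$$
because $E[T_\lambda\mid T_\lambda\le1]<ET_\lambda=\lambda^2$. Theorem 4.1 now applies with $k=1$ and $k=2$, respectively. For (d), only its part (b) is needed. □
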